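# Time Division is Never Far from Optimal for Peak-Limited Poisson and Binary Input Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much any code can gain over time division on the peak-limited continuous-time Poisson broadcast channel with private messages. For any number of receivers and any channel parameters, every achievable rate tuple satisfies $\sum_k R_k/C_k\le\Gamma_P$, where the $C_k$ are the individual capacities and $\Gamma_P$ is an explicit constant between 1.273 and 1.279. No smaller constant holds for all numbers of receivers. The result follows from an outer bound that has no auxiliary random variables and requires no ordering of the receivers. For a fixed finite set of positive dark noise levels, superposition coding approaches this bound when the demand at every level is spread in the same way over a wide range of channel gains. We also find the best constant for the class of all binary input discrete memoryless broadcast channels. It lies between 1.516 and 1.520, and is approached by discretized Poisson receivers together with their mirror images.

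## I. Introduction

The Poisson channel models optical communication with direct detection. Its capacity was found by Kabanov [1], Davis [2], and Wyner [3]. In [4], Lapidoth, Telatar, and Urbanke studied the degraded Poisson broadcast channel and showed that time division is optimal when there is no dark noise. In [5], Kim, Nachman, and El Gamal showed that for two receivers superposition coding is optimal for most parameter values, including many for which the channel is less noisy but not degraded. In [6], Shende and Wagner treated the two-receiver channel by stochastic calculus. These works leave the capacity region open for some parameter values even with two receivers.

We consider the $K$-receiver Poisson broadcast channel (P-BC). The input is a waveform $X(t)\in[0,1]$, $0\le t\le T$, with no average power constraint. Given the input, receiver $k$ observes a Poisson process $Y_k$ of rate $A_k(X(t)+s_k)$, where $A_k>0$ is its gain and $s_k\ge0$ its dark noise. We also consider discrete memoryless broadcast channels (DM-BCs) with binary input and finite outputs. In both cases there is no feedback, and receiver $k$ must recover a private message $M_k$ of rate $R_k$. The messages are independent and uniform, and rates are in nats.

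Let $C_k>0$ be the capacity of the channel to receiver $k$. Time division achieves the region $\sum_kR_k/C_k\le1$. Hence the maximum of $\sum_kR_k/C_k$ over the capacity region is the largest factor by which any code improves on time division. For the Gaussian broadcast channel this factor can be close to $K$, while at infinite bandwidth it equals one [7]. Beigi [8] characterized, under a technical assumption, the two-receiver DM-BCs for which it equals one. How large can it be for the P-BC?

In this paper we show that its supremum over all $K$ and all parameter values is a constant $\Gamma_P<1.28$, which we determine exactly. We then show that its supremum over all binary input DM-BCs is a constant $\Gamma_B<1.52$, which is also determined by Poisson channels. Thus time division always achieves more than 78% of the capacity region in the first case and more than 65% in the second.

The main difficulty is the converse. The UV outer bound [9] concerns two receivers. The converse of Nair and Wang [10] requires a less noisy ordering, and for more than three receivers it also requires an interleaved degraded sequence. We instead connect the receivers by a one-parameter family of degraded broadcast channels and integrate along the family.

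Several ingredients are borrowed. Auxiliary receivers were developed as a converse tool by Gohari and Nair [11]. The derivative formulas we use are versions of those of Guo, Shamai, and Verdú [12] and of Méasson, Montanari, Richardson, and Urbanke [13]. Less noisy domination by the ordinary erasure channel is studied by Polyanskiy and Wu [14]; the sharp constant requires an asymmetric version. Our outer bound resembles in form the level-by-level allocation of Tse and Yates [15] for layered erasure channels.

Section II describes the superposition codes we use. Section III establishes the outer bound, and Section IV gives a condition under which it is nearly tight. Sections V and VI determine $\Gamma_P$ and $\Gamma_B$, and Section VII contains final remarks.

## II. Superposition coding inner bound

Write $\bar x=1-x$ and $\langle g,w\rangle=\int_0^1g(x)w(x)\,dx$. For a binary input channel, let $I(q)$ be the mutual information when $X\sim\mathrm{Bern}(q)$. For a Poisson receiver, the corresponding function is [3], [5]
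$$I(q)=A\big(q(1+s)\log(1+s)+\bar q\,s\log s-(q+s)\log(q+s)\big).$$
We call $w=-I''$ the *profile* of the receiver. A Poisson receiver has $w(x)=A/(x+s)$. A binary input channel with output pmfs $p_0,p_1$ has
$$w(x)=\sum_y\frac{(p_1(y)-p_0(y))^2}{p_x(y)},\qquad p_x=\bar xp_0+xp_1.$$
In both cases $I(q)=\langle G_q,w\rangle$, where $G_q(x)=\min\{q\bar x,\,x\bar q\}$. The capacity is therefore
$$C[w]=\max_{q\in[0,1]}\langle G_q,w\rangle ,$$
and we use this notation for any nonnegative function $w$. One receiver is less noisy than another if and only if its profile is everywhere at least as large [16], [5], [6].

A Poisson receiver has capacity $A\,c(s)$, attained at $q_s$, where [3]
$$q_s=\frac{(1+s)^{1+s}}{e\,s^s}-s,\qquad c(s)=q_s+s-s(1+s)\log(1+1/s).\tag{1}$$

**Definition 1.** A *layering* is a martingale $\pi_0,\pi_1,\dots,\pi_n$ that takes finitely many values in $[0,1]$ and starts from a constant $\pi_0=q$. Its $j$th layer is the function $g_j=\mathsf E[G_{\pi_{j-1}}-G_{\pi_j}]$.

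Since $G_q(x)$ is concave in $q$, we have $g_j\ge0$. Let $X\sim\mathrm{Bern}(\pi_n)$ given the martingale. Then $I(\pi_j;Y|\pi_1,\dots,\pi_{j-1})=\langle g_j,w\rangle$.

Assign layer $j$ to a receiver with profile $w_j$. Superposition coding with successive decoding [17], [18] achieves all rates $R_j<\min_{k\ge j}\langle g_j,w_k\rangle$. In particular, the capacity region contains
$$R_j=\langle g_j,w_j\rangle,\quad j\in[1:n],\qquad\text{if } w_1\le w_2\le\dots\le w_n.\tag{2}$$
A layer may also be left idle, with rate zero. The ordering is then needed only among the other layers.

The same holds for Poisson receivers with positive dark noise. To see this, use on-off inputs on slots of length $\Delta$, and let each receiver record whether a slot contains a count. The profile $w^\Delta$ of this *discretized receiver* satisfies $w^\Delta/\Delta\to w$ uniformly as $\Delta\to0$.

The next lemma shows that with many layers, each part of $[0,1]$ can be given to the receiver that values it most. The construction is the successive splitting of Chacon and Walsh [19].

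**Lemma 1.** Let $v_1,\dots,v_m$ be continuous and nonnegative on $[0,1]$, and let $v=\max_iv_i$. For every $\epsilon>0$ there is a layering, with labels $i(j)\in[1:m]$, such that
$$\sum_j\langle g_j,v_{i(j)}\rangle\ge C[v]-\epsilon.$$

*Proof.* Let $q\in(0,1)$ attain $C[v]$. Choose a grid $0=x_0<\dots<x_b=1$ containing $q$, and label each interior point $x_a$ with an index $i$ for which $v_i(x_a)=v(x_a)$. If the grid is fine enough, then $v_i\ge v-\epsilon$ on $[x_{a-1},x_{a+1}]$.

Let the layers cycle through the interior grid points and inherit their labels. In a layer belonging to $x_a$, the martingale moves only if it is at $x_a$, and then it jumps to $x_{a-1}$ or $x_{a+1}$ with mean $x_a$. Since $G_u(x)$ is affine in $u$ on either side of $x$, this layer vanishes outside $[x_{a-1},x_{a+1}]$. Hence
$$\sum_{j\le n}\langle g_j,v_{i(j)}\rangle\ge\langle G_q-\mathsf EG_{\pi_n},\,v-\epsilon\rangle.$$
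The martingale is almost surely absorbed in $\{0,1\}$, and $G_0=G_1=0$. So the right side tends to $C[v]-\epsilon q\bar q/2$ as $n\to\infty$. ∎

## III. Outer bound for the P-BC

By an *erasure channel* we mean one that erases input $0$ with probability $a_0$, erases input $1$ with probability $a_1$, and otherwise delivers the input. We do not require $a_0=a_1$.

Fix a code with input symbols $X_1,\dots,X_n$, and let $q=\frac1n\sum_i\mathsf EX_i$. For a DM-BC, put $T=n$. For the P-BC, suppose that the waveform equals $X_i\in[0,1]$ on the $i$th of $n$ slots of length $\Delta=T/n$. For any receiver $Z$ observing the whole transmission, define
$$F_k(Z)=\frac1T\,I(M_k;Z\,|\,M^{k-1}).$$
By Fano's inequality, $R_k\le F_k(Y_k)+o(1)$ along any reliable sequence of codes.

We need the following lemma, which is proved in Appendix A.

**Lemma 2.** Let $Z_{1,\theta},\dots,Z_{K',\theta}$, $K'\le K$, be receivers with profiles $w_{k,\theta}$, where $\theta$ ranges over an open interval. Suppose that

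1. they are all Poisson receivers with positive gain and dark noise, or all erasure channels with erasure probabilities in $(0,1)$;
2. their parameters are locally Lipschitz in $\theta$;
3. $Z_{k,\theta}$ is a degraded version of $Z_{k+1,\theta}$ for all $k<K'$ and all $\theta$.

Then $F_k(Z_{k,\theta})$ is locally Lipschitz in $\theta$, and for almost every $\theta$ there are functions $g_{k,\theta}\ge0$ such that
$$\frac{d}{d\theta}F_k(Z_{k,\theta})=\langle g_{k,\theta},\partial_\theta w_{k,\theta}\rangle,\qquad\sum_kg_{k,\theta}\le G_q .$$

We can now state the outer bound.

**Theorem 1.** Every rate tuple in the capacity region of a $K$-receiver P-BC satisfies, for all $\mu_1,\dots,\mu_K\ge0$,
$$\sum_{k=1}^K\mu_kR_k\le\max_{q\in[0,1]}\int_0^1G_q(x)\,\max_k\frac{\mu_kA_k}{x+s_k}\,dx.\tag{3}$$

*Proof.* By relabeling and continuity, assume that $\mu_1\ge\dots\ge\mu_K>0$. Put $\alpha_k=\mu_kA_k$ and $w(x)=\max_k\alpha_k/(x+s_k)$. It suffices to show that $\sum_k\mu_kF_k(Y_k)\le C[w]$ for every code.

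The total variation distance between two Poisson processes is at most the $L^1$ distance between their rates. As the messages take finitely many values, $F_k(Y_k)$ is continuous under such perturbations. We may therefore assume that the waveforms are constant on slots. Since raising $s_k$ cannot increase $C[w]$, we may also assume that every $s_k>0$.

For $\alpha>0$, define
$$\sigma(\alpha)=\max_{z\in[0,1]}\Big(\frac{\alpha}{w(z)}-z\Big),\qquad v_\alpha(x)=\frac{\alpha}{x+\sigma(\alpha)}.$$
Thus $\sigma(\alpha)$ is the least dark noise for which a receiver with gain $\alpha$ has profile at most $w$. The function $\sigma$ is positive and Lipschitz, and $\sigma(\alpha_k)\le s_k$. Moreover,
$$\frac1{v_\alpha(x)}=\max_{z\in[0,1]}\Big(\frac1{w(z)}+\frac{x-z}{\alpha}\Big)$$
is convex in $1/\alpha$. Hence for each $x$, the function $v_\alpha(x)$ is first nondecreasing and then nonincreasing in $\alpha$. Since $0\le v_\alpha\le w$, it follows that
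$$\int_0^\infty(\partial_\alpha v_\alpha(x))^+\,d\alpha\le w(x).\tag{4}$$

Let $Z_{k,\alpha}$ be the Poisson receiver with gain $\alpha/\mu_k$ and dark noise $\sigma(\alpha)$. Its profile is $v_\alpha/\mu_k$. It is obtained from $Z_{k+1,\alpha}$ by thinning, so Lemma 2 applies. Consider
$$\begin{aligned}
\sum_k\mu_kF_k(Y_k)&\overset{(a)}\le\sum_k\mu_kF_k(Z_{k,\alpha_k})\\
&\overset{(b)}=\int_0^\infty\sum_{k:\,\alpha_k>\alpha}\langle g_{k,\alpha},\partial_\alpha v_\alpha\rangle\,d\alpha\\
&\overset{(c)}\le\int_0^\infty\langle G_q,(\partial_\alpha v_\alpha)^+\rangle\,d\alpha\\
&\overset{(d)}\le\langle G_q,w\rangle\le C[w].
\end{aligned}$$
Step (a) holds because $Y_k$ is $Z_{k,\alpha_k}$ with extra dark counts. Step (b) follows from Lemma 2, since $F_k(Z_{k,\alpha})\to0$ as $\alpha\to0$. Step (c) uses $g_{k,\alpha}\ge0$ and $\sum_kg_{k,\alpha}\le G_q$. Step (d) follows from (4). ∎

## IV. Tightness of the outer bound

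For two receivers, (3) is implied by the UV outer bound. Its interest is for large $K$, where it can be nearly tight even though the receivers are not ordered.

Fix a finite set $S=\{s^{(1)},\dots,s^{(m)}\}\subset(0,\infty)$, and let $\rho=\max S/\min S$. Then
$$\frac{A}{x+s}\ge\frac{A'}{x+s'}\ \text{ on }[0,1]\qquad\text{whenever } s,s'\in S\text{ and }A\ge\rho A'.\tag{5}$$
For a P-BC with dark noises in $S$, let class $i$ consist of the receivers with $s_k=s^{(i)}$. Given a rate tuple, define
$$r_i=\sum_{k\in\text{class }i}\frac{R_k}{A_k},\qquad D_i(a)=\frac1{r_i}\sum_{k\in\text{class }i,\ A_k\le a}\frac{R_k}{A_k}.$$

**Definition 2.** A rate tuple is *$\delta$-spread* if every $r_i>0$ and $D_i(\rho a)\le D_{i'}(a)+\delta$ for all $i,i'$ and all $a>0$.

**Theorem 2.** For every finite $S\subset(0,\infty)$ and $\epsilon\in(0,1)$ there is a $\delta>0$ with the following property. For any $K$ and any P-BC with dark noises in $S$, if a $\delta$-spread tuple $R$ satisfies (3), then $(1-\epsilon)R$ is achieved by superposition coding and time sharing.

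For example, let $K$ be a multiple of $m$, let $A_k=\beta^k$ with $\beta>1$, and let the dark noises cycle through $S$. A positive tuple for which $R_k/C_k$ depends only on the class is $\delta$-spread with $\delta=2m/K+\log\rho/\log\beta^K$. So (3) is asymptotically exact for such tuples as $K$ and the range $\beta^K$ both grow. When $S=\{0.1,1\}$ and $\beta$ is close to one, this channel contains many pairs of receivers in the parameter range left open in [5].

*Proof of Theorem 2.* To a layering with labels in $[1:m]$, associate the vector $b$ with
$$b_i=\sum_{j:\,i(j)=i}\big\langle g_j,\,1/(x+s^{(i)})\big\rangle.$$
Let $\mathcal B$ be the closed convex hull of all nonnegative vectors dominated by such a $b$. This set is compact, depends only on $S$, and contains a positive multiple of each unit vector.

For $\nu\in\mathbb R_+^m$, take $\mu_k=\nu_i/A_k$ on class $i$. By (3) and Lemma 1,
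$$\nu\cdot r\le C\big[\max_i\nu_i/(x+s^{(i)})\big]\le\max_{b\in\mathcal B}\nu\cdot b.$$
Hence $r\in\mathcal B$. By compactness, there is a finite family of labeled layerings such that every point of $(1-\epsilon/2)\mathcal B$ is dominated by a convex combination of their vectors. Let $n$ be the largest number of layers in this family, and put $\delta=\epsilon/(2n)$.

List the receivers of class $i$ in order of increasing gain, and allot to them consecutive half-open subintervals of $(0,1]$ of lengths $R_k/(A_kr_i)$. The receiver that owns the point $u$ has gain $Q_i(u)=\min\{a:D_i(a)\ge u\}$. If $a<Q_{i'}(u)$, then $D_i(\rho a)<u+\delta$. Therefore
$$Q_i(u')\ge\rho\,Q_{i'}(u)\qquad\text{for }u+\delta\le u'\le1.\tag{6}$$

Take a layering from the family and a time sharing variable $W$ uniform on $(-n\delta,1)$. If $W+j\delta\in(0,1]$, give layer $j$ to the receiver of class $i(j)$ that owns this point. Otherwise leave the layer idle. By (5) and (6), the profiles are nondecreasing along the layers, so (2) applies.

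Averaging over $W$, receiver $k$ of class $i$ obtains the rate $R_kb_i/(r_i(1+n\delta))$. Time sharing over the family then gives it at least $R_k(1-\epsilon/2)/(1+\epsilon/2)\ge(1-\epsilon)R_k$. ∎

## V. Gain over time division for the P-BC

The profile of a Poisson receiver divided by its capacity does not depend on its gain. Define
$$w_P(x)=\sup_{s>0}\frac1{c(s)(x+s)},\qquad\Gamma_P=C[w_P].$$
In Appendix D we show that $1.273<\Gamma_P<1.279$.

**Theorem 3.**

1. For every $K$ and every $K$-receiver P-BC, all achievable rate tuples satisfy $\sum_kR_k/C_k\le\Gamma_P$.
2. For every $\epsilon>0$ there is a P-BC, with sufficiently many receivers, on which superposition coding achieves $\sum_kR_k/C_k>\Gamma_P-\epsilon$.

*Proof.* For part 1, take $\mu_k=1/C_k$ in Theorem 1. Then $\mu_kA_k/(x+s_k)\le w_P(x)$, where the case $s_k=0$ follows by continuity.

For part 2, by monotone convergence there is a finite $S\subset(0,\infty)$ such that the functions $v_i=1/(c(s^{(i)})(x+s^{(i)}))$ satisfy $C[\max_iv_i]>\Gamma_P-\epsilon/2$. Apply Lemma 1 with $\epsilon/2$, and let receiver $j$ have gain $\rho^j$ and dark noise $s^{(i(j))}$. By (5) and (2), we can achieve $R_j/C_j=\langle g_j,v_{i(j)}\rangle$ for all $j$. ∎

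**Remark 1.** In part 2, the dark noise goes up and down many times as the gain increases. The construction thus relies on the less noisy channels outside the degraded range, which were identified in [5].

## VI. Binary input broadcast channels

The *mirror image* of a binary input channel is obtained by exchanging its two inputs. Define
$$w_B(x)=\max\{w_P(x),w_P(\bar x)\},\qquad\Gamma_B=C[w_B],\qquad\eta(x)=x\bar x\,w_B(x).$$
In Appendix D we show that $1.516<\Gamma_B<1.520$.

The proof of Theorem 1 does not apply directly, because a general receiver does not lie on a path of Poisson receivers. We use a path of erasure channels instead. This is possible because of the following lemma, proved in Appendix B.

**Lemma 3.** The function $\eta$ extends to a continuous convex function on $[0,1]$, symmetric about $1/2$, with $\eta(0)=e$, $\eta(1/2)=2$, and $\eta(x)\ge e\bar x$. Moreover, $w_P=w_B$ on $(0,1/2]$ and $w_P=8$ on $[1/2,1)$.

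It follows that the slopes of $\eta$ lie in $[-e,e]$. For $\theta$ in this interval, let
$$L_\theta(x)=\theta x+\min_{z\in[0,1]}(\eta(z)-\theta z)$$
be the supporting line of slope $\theta$. Then $L_\theta(x)$ is concave and Lipschitz in $\theta$, and
$$\max_\theta L_\theta=\eta,\qquad L_0=2,\qquad L_{-e}(x)=e\bar x,\qquad L_e(x)=ex.$$
By concavity, $L_\theta>0$ on $[0,1]$ when $|\theta|<e$.

For any binary input channel, expanding $p_0$ and $p_1$ about $p_x$ gives
$$1-x\bar x\,w(x)=\sum_y\frac{p_0(y)p_1(y)}{p_x(y)}.\tag{7}$$
For $\gamma>0$, let $E_{\gamma,\theta}$ be the erasure channel with $1/a_0=1+\gamma L_\theta(1)$ and $1/a_1=1+\gamma L_\theta(0)$. By (7), its profile is
$$w_{\gamma,\theta}(x)=\frac1{x\bar x}\cdot\frac{\gamma L_\theta(x)}{1+\gamma L_\theta(x)}.\tag{8}$$
If $\gamma\le\gamma'$, then $E_{\gamma,\theta}$ is obtained from $E_{\gamma',\theta}$ by further erasures.

**Lemma 4.** Consider a binary input channel with capacity $C\in(0,1/2)$, and let $\gamma=C/(1-2C)$. Then $E_{\gamma,\theta}$ is less noisy than this channel for some $\theta\in[-e,e]$.

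The proof is in Appendix C.

**Theorem 4.**

1. For every $K$ and every $K$-receiver binary input DM-BC with all $C_k>0$, all achievable rate tuples satisfy $\sum_kR_k/C_k\le\Gamma_B$.
2. For every $\epsilon>0$ there is a binary input DM-BC, consisting of sufficiently many discretized Poisson receivers and their mirror images, on which superposition coding achieves $\sum_kR_k/C_k>\Gamma_B-\epsilon$.

*Proof.* For part 1, assume that $C_1\le\dots\le C_K$, and let $K'$ be the number of receivers with $C_k<1/2$. Fix a code. Let $B_k$ be the ordinary erasure channel that delivers its input with probability $\min\{2C_k,1\}$.

For $k>K'$, the channel $B_k$ is noiseless, so $F_k(Y_k)\le F_k(B_k)$. For $k\le K'$, let $\gamma_k$ and $\theta_k$ be given by Lemma 4, and note that $B_k=E_{\gamma_k,0}$. Replacing the outputs one at a time and using the less noisy condition gives $F_k(Y_k)\le F_k(E_{\gamma_k,\theta_k})$. Hence
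$$\sum_k\frac{F_k(Y_k)}{C_k}\le\sum_k\frac{F_k(B_k)}{C_k}+\sum_{k\le K'}\frac{F_k(E_{\gamma_k,\theta_k})-F_k(E_{\gamma_k,0})}{C_k}.\tag{9}$$

To bound the first sum on the right, apply Lemma 2 to the erasure channels with delivery probabilities $t\min\{2C_k,1\}$, $0<t<1$. The derivative in $t$ of the $k$th profile is at most $2C_k/(x\bar x)$. So the first sum is at most $\langle G_q,2/(x\bar x)\rangle$.

For the second sum, first let $\theta>0$. If $\partial_\theta L_\theta(x)>0$, then $L_\theta(x)\ge L_0(x)=2$ by concavity. Since $\gamma_k/C_k=1+2\gamma_k$, we obtain from (8)
$$\frac{\partial_\theta w_{\gamma_k,\theta}}{C_k}=\frac{1+2\gamma_k}{(1+\gamma_kL_\theta)^2}\cdot\frac{\partial_\theta L_\theta}{x\bar x}\le\frac{(\partial_\theta L_\theta)^+}{x\bar x}.$$
The right side does not depend on $k$. Apply Lemma 2 to the channels $E_{\gamma_k,\theta}$ and, at each $\theta$, sum over the $k$ with $\theta_k>\theta$. The terms with $\theta_k>0$ then contribute at most
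$$\int_0^e\Big\langle G_q,\frac{(\partial_\theta L_\theta)^+}{x\bar x}\Big\rangle d\theta=\Big\langle G_q,\frac{\max_{\theta\ge0}L_\theta-2}{x\bar x}\Big\rangle.$$
The terms with $\theta_k<0$ satisfy the same bound with the maximum taken over $\theta\le0$.

For each $x$, concavity in $\theta$ implies that one of these two maxima equals $2$ and the other equals $\eta(x)$. So the second sum is at most $\langle G_q,(\eta-2)/(x\bar x)\rangle$. Hence (9) is at most $\langle G_q,w_B\rangle\le\Gamma_B$, and Fano's inequality completes part 1.

For part 2, proceed as in Theorem 3, applying Lemma 1 to finitely many functions of the forms $1/(c(s)(x+s))$ and $1/(c(s)(\bar x+s))$ with $s>0$. Let receiver $j$ be the discretized Poisson receiver, or its mirror image, that corresponds to the label $i(j)$, with gain one and slot length $\Delta_j$. As $\Delta_j\to0$, we have $C_j\to0$ and $w_j/C_j\to v_{i(j)}$ uniformly. Choosing $\Delta_n,\Delta_{n-1},\dots,\Delta_1$ successively small enough gives $w_1\le\dots\le w_n$, and (2) yields the claim. ∎

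## VII. Final remarks

We determined the largest gain over time division for the P-BC and for binary input DM-BCs without determining their capacity regions. In particular, our results do not close the two-receiver gap found in [5], and they do not give the best constant for a fixed number of receivers.

The gain for the P-BC comes entirely from differences in dark noise. If all $s_k$ are equal, Theorem 1 shows that time division is optimal. If all $s_k\ge s_0>0$, then $c(s)\ge1/(8(1+s))$ and Theorem 1 give $\sum_kR_k/C_k\le1+1/s_0$. The statement in [5] that superposition coding is almost always optimal refers to dark noises drawn from a growing box. For almost all channels in the same sense, the gain of superposition coding over time division tends to zero.

Under an average power constraint, the proof of Theorem 1 gives (3) with $q$ bounded by the allowed average power. The capacities $C_k$ then change, and Theorem 3 makes no claim for that case.

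## Appendix A: Proof of Lemma 2

Fix a $\theta$ at which all the parameters are differentiable. A dot denotes $\partial_\theta$. Write $Z_k=Z_{k,\theta}$ and $I_k(u)=\langle G_u,w_{k,\theta}\rangle$. We first show that
$$\dot F_k=\frac1n\sum_{i=1}^n\mathsf E\big[\dot I_k(U_{ki})-\dot I_k(V_{ki})\big],\tag{10}$$
where
$$U_{ki}=\mathsf E[X_i\,|\,M^{k-1},Z_k^{(i)}],\qquad V_{ki}=\mathsf E[X_i\,|\,M^k,Z_k^{(i)}].$$
Here $Z_k^{(i)}$ is the whole output in the Poisson case, and the output without its $i$th symbol in the erasure case.

*Erasure case.* Give each channel use its own erasure probabilities. Then $F_k$ is smooth in these parameters, and
$$nF_k=I(M_k;Z_k^{(i)}|M^{k-1})+\mathsf E[I_k(U_{ki})-I_k(V_{ki})].$$
The parameters of the $i$th use enter the right side only through the function $I_k$. Summing the partial derivatives over $i$ gives (10).

*Poisson case.* Let $\Lambda(x)=A(x+s)$ be the rate of $Z_k$, and let $M=M^K$. The vector $Z$ of slot counts is a sufficient statistic. With $e_i$ the $i$th unit vector,
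$$\dot p(z|m)=\Delta\sum_i\dot\Lambda(x_i(m))\,\big(p(z-e_i|m)-p(z|m)\big).$$
Let $W$ be a function of $M$, and let $\hat X_i=\mathsf E[X_i|Z,W]$. By Bayes' rule, adding a count in slot $i$ multiplies $p(M|Z,W)$ by $\Lambda(X_i)/\Lambda(\hat X_i)$. Hence
$$\begin{aligned}
\dot H(M|Z,W)&=-\sum_{m,z}\dot p(m,z)\log p(m|z,W(m))\\
&=-\Delta\sum_i\mathsf E\Big[\dot\Lambda(X_i)\log\frac{\Lambda(X_i)}{\Lambda(\hat X_i)}\Big]
=\Delta\sum_i\mathsf E\big[\dot I_k(X_i)-\dot I_k(\hat X_i)\big].
\end{aligned}$$
The last step holds because $\dot\Lambda$ and $\dot I_k+\dot\Lambda\log\Lambda$ are affine. The logarithm of the posterior is $O(1+\sum_iz_i)$, so the series converge locally uniformly and the entropy is continuously differentiable in $(A,s)$. Now (10) follows from
$$TF_k=H(M_k)+H(M|Z,M^k)-H(M|Z,M^{k-1}).$$

In both cases $F_k$ is continuously differentiable in the channel parameters, hence locally Lipschitz in $\theta$. Moreover, (10) equals $\langle g_k,\dot w_k\rangle$ with
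$$g_k=\frac1n\sum_i\mathsf E[G_{U_{ki}}-G_{V_{ki}}].$$
Couple the receivers so that they are physically degraded. Conditioning additionally on $Z_1^{(i)},\dots,Z_{k-1}^{(i)}$ then changes neither $U_{ki}$ nor $V_{ki}$. Thus $U_{1i},V_{1i},U_{2i},V_{2i},\dots$ is a martingale. Since $G_u(x)$ is nonnegative and concave in $u$, we get $g_k\ge0$ and, by telescoping,
$$\sum_kg_k\le\frac1n\sum_iG_{\mathsf EX_i}\le G_q.\qquad∎$$

## Appendix B: Proof of Lemma 3

We first identify the receiver that attains $w_B(x)$. Up to scale, the positive affine functions on $[0,1]$ are
$$N_\lambda(z)=e^{-\lambda}\bar z+e^\lambda z,\qquad\lambda\in\mathbb R.$$
The function $z+s$ corresponds to $e^{2\lambda}=1+1/s$, and its mirror image corresponds to $-\lambda$. Scaling these functions to equal one at $x\in(0,1)$, we get $1/w_B(x)=\inf_\beta\Psi_x(\beta)$, where
$$\Psi_x(\beta)=\max_q\int_0^1\frac{G_q(z)}{1+\beta(z-x)}\,dz,\qquad-\frac1{\bar x}<\beta<\frac1x.$$
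Likewise, $1/w_P(x)$ is the infimum over $\beta>0$.

The maximum over $q$ is unique, interior, and nondegenerate. For fixed $q\in(0,1)$, the integral has a positive second derivative in $\beta$. Hence $\Psi$ is smooth in $(x,\beta)$ and $\Psi_x''>0$.

Let $q$ attain $C[1/N_\lambda]$, and let $\xi(\lambda)$ be the mean of the density proportional to $G_q/N_\lambda^2$. Differentiation shows that $N_\lambda$ minimizes $\Psi_x$ if and only if $x=\xi(\lambda)$. We have $\xi(-\lambda)=1-\xi(\lambda)$, and for $\lambda>0$,
$$\xi=\frac{c(s)}{d(s)}-s,\qquad d(s)=\big\langle G_{q_s},(z+s)^{-2}\big\rangle=(1+s-q_s)\log\Big(1+\frac1s\Big)-1.\tag{11}$$
So $\xi\to0$ as $\lambda\to\infty$. Since the minimizer of $\Psi_x$ is unique, $\xi$ is a decreasing bijection from $\mathbb R$ onto $(0,1)$. Its inverse, and hence $\eta$, is smooth by the implicit function theorem.

The minimizing $\beta$ is therefore positive exactly when $x<1/2$. As $\Psi_x(0)=1/8$, this proves the claims about $w_P$, and also $\eta(1/2)=2$. By (11), $xw_B(x)=(c-sd)/c^2\to e$ as $x\to0$, so $\eta(0)=e$. Letting $s\to0$ in the definition of $w_P$ gives $\eta(x)\ge e\bar x$.

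We now prove convexity. The function $z\bar z/(C[1/N_\lambda]N_\lambda(z))$ lies below $\eta$ and touches it at $x=\xi(\lambda)$, so the two have the same tangent there. Evaluating this tangent at $0$ and $1$ gives
$$\frac{\eta-x\eta'}{\eta+\bar x\eta'}=J(\lambda)^2,\qquad J(\lambda)=\frac{e^\lambda\,\xi(\lambda)}{1-\xi(\lambda)}.$$
The derivative of the left side in $x$ is $-\eta\eta''/(\eta+\bar x\eta')^2$. It thus suffices to show that $J$ is nondecreasing. Since $J(-\lambda)=1/J(\lambda)$, we may assume that $\lambda>0$.

Substitute $e^t=e^\lambda z/\bar z$, and let $e^\tau=e^\lambda q/\bar q$. Then $J$ is the mean of $e^t$ under the measure proportional to $\bar z\,G_q(z)N_\lambda(z)^{-2}dz$. We have
$$G_q(z)=\bar qz\min\{1,e^{\tau-t}\},\qquad dz=z\bar z\,dt,\qquad\frac{N_\lambda(z)}{z\bar z}=2(\cosh t+\cosh\lambda).$$
Hence $J=\mathsf E\,e^t$, where $t$ has density proportional to
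$$\frac{\min\{1,e^{\tau-t}\}}{(\cosh t+\cosh\lambda)^2}.\tag{12}$$
The following three facts complete the proof.

(a) *The parameter $\tau$ is positive and increasing in $\lambda$.* By (1), $N_\lambda(q)=e^{\kappa\lambda}$, where $\kappa=\coth\lambda-1/\lambda$ lies in $(0,1)$ and increases with $\lambda$. Therefore
$$e^\tau=\frac{\sinh((1+\kappa)\lambda/2)}{\sinh((1-\kappa)\lambda/2)}.$$
This ratio exceeds one and increases with $\kappa$. For fixed $\kappa$ it also increases with $\lambda$, because $u\coth u$ is increasing for $u>0$.

(b) *For fixed $\lambda$, the mean of $e^t$ under (12) is nondecreasing in $\tau$.* Indeed, raising $\tau$ multiplies (12) by a nondecreasing function of $t$.

(c) *For fixed $\tau\ge0$, this mean is nondecreasing in $\lambda>0$.* We have
$$\mathsf E\big[e^t\,\big|\,|t|=u\big]=\begin{cases}\cosh u,&u\le\tau,\\[2pt](e^\tau+e^{-u})/(1+e^{\tau-u}),&u\ge\tau.\end{cases}$$
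This is nondecreasing in $u$ and does not involve $\lambda$. Raising $\lambda$ multiplies (12) by an increasing function of $|t|$, which makes $|t|$ stochastically larger. ∎

## Appendix C: Proof of Lemma 4

Let $w$ be the profile of the channel, and let $h(x)=x\bar xw(x)$. Since $C<\log2$, some output has $p_0(y)p_1(y)>0$. By (7), summing over such outputs,
$$\frac1{1-h(x)}=\bigg(\sum_y\Big(\frac x{p_0(y)}+\frac{\bar x}{p_1(y)}\Big)^{-1}\bigg)^{-1}.$$
This is a harmonic sum of positive affine functions. So $h/(1-h)$ is continuous and concave on $[0,1]$. We will show that
$$\frac{h}{1-h}\le\gamma\eta.\tag{13}$$
This suffices. The function $\gamma L_\theta(x)-h(x)/(1-h(x))$ is concave in $\theta$ and convex in $x$, and by (13) its maximum over $\theta$ is nonnegative for each $x$. By the minimax theorem, a single $\theta$ makes it nonnegative for all $x$. By (8), this means that $w\le w_{\gamma,\theta}$.

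To prove (13), fix $x\in(0,1)$ and let $\phi=(p_1-p_0)/(w(x)p_x)$. The means of $\phi$ under $p_1$ and $p_0$ differ by one. By the Cauchy–Schwarz inequality,
$$\frac1{w(z)}\le\mathrm{Var}_{p_z}\phi=\bar z\,\mathrm{Var}_{p_0}\phi+z\,\mathrm{Var}_{p_1}\phi+z\bar z,$$
with equality at $z=x$. Hence for every $\epsilon>0$ there is a positive affine function $N$ such that
$$w(z)\ge\frac1{N(z)+z\bar z}\ \text{ for all }z,\qquad N(x)=x\bar x\,\frac{1-h(x)}{h(x)}+\epsilon.\tag{14}$$
Exchanging the inputs if necessary, assume that $N$ is nondecreasing.

Let $q$ attain $c_N=C[1/N]$. Let $\nu$ be the probability measure with density $G_q/(c_NN)$, and let $b$ be its mean. We claim that $b\le q\le1/2$. Stationarity at $q$ gives
$$c_N=\int_0^q\frac z{N(z)}\,dz=\int_q^1\frac{\bar z}{N(z)}\,dz.$$
Thus $q^2\le2c_NN(q)\le\bar q^2$, so $q\le1/2$. Also, $\nu$ gives mass $\bar q$ to $[0,q]$ and mass $q$ to $[q,1]$. Since $1/N$ is nonincreasing, the conditional means on these two intervals are at most $2q/3$ and $q+\bar q/3$. Hence $b\le2q\bar q/3+q(q+\bar q/3)=q$.

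Now consider
$$C\overset{(a)}\ge c_N\int\frac{d\nu(z)}{1+z\bar z/N(z)}\overset{(b)}\ge\frac{c_N}{1+b\bar b/N(b)}\overset{(c)}\ge\frac{c_N}{1+2c_N}.$$
Step (a) follows from (14). Step (b) applies Jensen's inequality twice, using the concavity of $z\bar z/N(z)$. Step (c) holds because $N(b)=\int N\,d\nu=q\bar q/(2c_N)$ and $b\bar b\le q\bar q$.

Therefore
$$\frac1\gamma=\frac1C-2\le\frac1{c_N}\le w_B(x)N(x),$$
where the last step follows from the definition of $w_B$. Substituting (14) and letting $\epsilon\to0$ gives (13). ∎

## Appendix D: Values of the constants

Let $f(x)=xw_B(x)$ on $[0,1/2]$. Since $w_B$ is symmetric, $C[w_B]$ is attained at $q=1/2$, and
$$\Gamma_B=\int_0^{1/2}f(x)\,dx.$$
By Appendix B, the graph of $f$ is parametrized by
$$x=c/d-s,\qquad f=(c-sd)/c^2,\qquad f'=sd^2/c^3,$$
with $c$ and $d$ given in (1) and (11). The function $f$ is convex, because $f''=(\eta''+2f')/\bar x\ge0$. Rounded values are as follows.

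| $s$ | $x$ | $f$ | $f'$ |
|---|---|---|---|
| 0 | 0 | 2.7183 | 0 |
| 0.001 | 0.1073 | 2.7227 | 0.234 |
| 0.01 | 0.1692 | 2.7568 | 0.910 |
| 0.04 | 0.2333 | 2.8426 | 1.783 |
| 0.1 | 0.2890 | 2.9650 | 2.638 |
| 0.2 | 0.3356 | 3.1066 | 3.457 |
| 0.4 | 0.3817 | 3.2873 | 4.407 |
| 1 | 0.4332 | 3.5468 | 5.712 |
| 2 | 0.4607 | 3.7151 | 6.554 |
| $\infty$ | 0.5 | 4 | 8 |

For a convex function on $[a,b]$, the trapezoid rule exceeds the integral by an amount between $0$ and $(b-a)^2(f'(b)-f'(a))/8$. On these nodes the trapezoid sum is $1.5190$ to four decimals, and the error bounds total less than $0.0028$. Hence $1.516<\Gamma_B<1.520$.

For $\Gamma_P$, let $\Phi(q)=\langle G_q,w_P\rangle$, and take $q=0.43321\ldots$, the node for $s=1$. Then $\Phi(q)=\bar qP+qQ$ and $\Phi'(q)=Q-P$, where
$$P=\int_0^qf(x)\,dx,\qquad Q=\int_q^1\bar x\,w_P(x)\,dx.$$
The trapezoid bounds give $1.2652<P<1.2677$. Since $8\le w_P<8.188$ on $[q,1/2]$ and $w_P=8$ beyond $1/2$, we have $1.2849<Q<1.2917$. Thus $1.2737<\Phi(q)<1.2781$ and $|\Phi'(q)|<0.027$. As $\Phi''=-w_P\le-8$, the maximum of $\Phi$ exceeds $\Phi(q)$ by less than $10^{-4}$. Hence $1.273<\Gamma_P<1.279$.
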